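# Quantum k-medoids algorithm using sampling and sorting

Claude

*Autonomous unpublished manuscript*

Li et al. [Phys. Rev. A **107**, 022421 (2023)] showed that one iteration of k-medoids under the Manhattan distance can be performed in quantum time $\widetilde O(k^{5/2}M^2N^{1/2}B/\epsilon)$. Here $N$ points of $[-B,B]^M$ are stored in a quantum random access memory, and average distances are estimated to additive error $\epsilon\le 2MB$. Their proof combines fixed-point search, parallel amplitude estimation and minimum finding with a noisy oracle, and it assumes balanced clusters. In this paper, we give an elementary proof that needs none of these. We sample each cluster and sort the sample one coordinate at a time. This yields $O(MB/\epsilon)$ weighted points from which all average distances in the cluster can be estimated by ordinary arithmetic. Apart from routine reversible computation, the proof uses only the rotation formula for Grover's iteration and Hoeffding's inequality. It gives time $\widetilde O(k^{2}M^2N^{1/2}B/\epsilon)$ per iteration, with high probability of success, for clusters of arbitrary sizes.

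## I. INTRODUCTION

The k-medoids algorithm [1] represents each cluster by one of its own points. It alternates between assigning points to their nearest centres and moving each centre to the medoid of its cluster, the member with the least average distance to the cluster. Aïmeur, Brassard and Gambs [2] accelerated the second task with quantum search. Li et al. [3] reduced the dependence on the number $N$ of points to $\widetilde O(N^{1/2})$ by estimating average distances with a quantum subroutine that runs inside the search. Most of their proof is spent building that subroutine and controlling its errors.

**Result.** We show that for the Manhattan distance $d$, the distance used in Ref. [3], this subroutine can be replaced by a short classical formula. The sum of Manhattan distances to a list of points does not change when each coordinate of the list is sorted separately. The sorted points lie along a monotone path of bounded length, so a few of them can stand in for the rest. The search then minimizes a deterministic function.

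Let $X\in\mathbb R^{N\times M}$ have rows $\mathbf x_i$, and write

$$B=\max_{i,l}|x_{il}|,\qquad q=2MB,\qquad f_S(\mathbf x)=\frac1{|S|}\sum_{u\in S}d(\mathbf x,\mathbf x_u)$$

for nonempty $S\subseteq[N]=\{1,\dots,N\}$. As in Ref. [3], the entries are fixed-point numbers, arithmetic on them has negligible (polylogarithmic) cost, and $q$ is known. The notation $\widetilde O$ hides polylogarithmic factors in all parameters.

**Theorem 1.** *Let $X$ be stored in a Quantum Random Access Memory (QRAM) [4], and let $1\le k\le N$, $0<\epsilon\le q$ and $0<\delta<1$. Given $k$ distinct centre indices, with Manhattan clusters $\mathcal C_1,\dots,\mathcal C_k$ of any sizes, one iteration of Algorithm 1 takes time*

$$\widetilde O\!\left(\frac{k^2M^2N^{1/2}B}{\epsilon}\right).$$

*It outputs $k$ new centres and the state $N^{-1/2}\sum_i|i\rangle|j(i)\rangle$, where $j(i)$ labels a new centre nearest to $\mathbf x_i$. With probability at least $1-\delta$, for every $j$ the $j$th new centre minimizes over $\mathcal C_j$ an estimate $g_j$ satisfying*

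$$|g_j(\mathbf x_i)-f_{\mathcal C_j}(\mathbf x_i)|\le\epsilon\quad\text{for all }i\in\mathcal C_j.\tag{1}$$

*In particular, its average distance to $\mathcal C_j$ exceeds that of the medoid by at most $2\epsilon$.*

This implies Theorem 1 of Ref. [3], which has $k^{5/2}$ in place of $k^2$. The range $\epsilon\le q$ is implicit there: all average distances lie in $[0,q]$, so a larger $\epsilon$ leaves nothing to estimate. As in Ref. [3], the guarantee concerns each iteration, and not the number of iterations or global optimality.

**Related work.** The shortest earlier argument that we know for an approximate medoid in $\widetilde O(N^{1/2})$ queries is due to Brassard, Dupuis, Gambs and Tapp [5]. It treats one cluster and any bounded distance. It invokes amplitude estimation [6], boosts its success probability coherently, and runs Dürr–Høyer minimum finding [7] on the resulting approximate oracle. Like Ref. [3], it therefore rests on the analysis of phase estimation and on nesting one bounded-error quantum algorithm in another. Our proof has neither. TABLE I compares the approaches.

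TABLE I. Quantum medoid algorithms. Costs are per iteration, except for Ref. [5], which finds one medoid for distances in $[0,1]$.

| algorithm | average distances obtained by | cluster sizes | cost |
|---|---|---|---|
| Ref. [2] | exact summation | balanced | $O(N^{3/2}/\sqrt k)$ queries |
| Ref. [5] | amplitude estimation and boosting | one cluster | $\widetilde O(N^{1/2}/\epsilon)$ queries |
| Ref. [3] | fixed-point search and amplitude estimation | balanced | $\widetilde O(k^{5/2}M^2N^{1/2}B/\epsilon)$ time |
| this paper | a sorted sample | arbitrary | $\widetilde O(k^2M^2N^{1/2}B/\epsilon)$ time |

Our ingredients have precedents, and our contribution is the way they are combined. Harrow [8] proposed running quantum minimization on a small classical summary of the data. Estimating average distances from one common sample goes back to Indyk [9] and to Eppstein and Wang [10], whose Hoeffding argument we use. Carmel and Krauthgamer [11] analyze such samples in $\ell_1$ through their one-dimensional marginals. Summarizing a sorted list by blocks is a standard device [12, 13], and Lemma 2 applies it to every coordinate.

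On the quantum side, it is known that $s$ samples cost $O(\sqrt{Ns})$ queries [14]. Lemma 1 is a variant of the random-length Grover search of Boyer et al. [15], and stage (3.3) is the Dürr–Høyer descent [7] with a fixed schedule. We prove the versions that we need. For k-means, a related simplification by sampling appears in Ref. [16].

Sec. II recalls the classical algorithm and the approach of Ref. [3]. Sec. III A presents our algorithm and proves its correctness, and Sec. III B bounds its running time. Sec. IV concludes, and the appendices prove the two lemmas.

## II. REVIEW OF THE CLASSICAL k-MEDOIDS ALGORITHM AND THE ALGORITHM OF LI ET AL.

### A. Review of the classical k-medoids algorithm

The Manhattan distance is $d(\mathbf x,\mathbf y)=\sum_l|x_l-y_l|$. At iteration $t$ we hold distinct indices $c_1^t,\dots,c_k^t$. Cluster assignment gives each $i\in[N]$ a label $j^t(i)$ minimizing $d(\mathbf x_i,\mathbf x_{c_j^t})$ over $j$. We break ties by giving $c_j^t$ the label $j$ and otherwise taking the smallest label. Thus the cluster $\mathcal C_j^t=\{i:j^t(i)=j\}$ always contains $c_j^t$.

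Centre update chooses $c_j^{t+1}\in\mathcal C_j^t$ to minimize $f_{\mathcal C_j^t}$. The clusters are disjoint, so the new indices are again distinct.

### B. Review of the algorithm of Li et al.

Ref. [3] computes the labels in superposition. It prepares two copies of the uniform state on a cluster by fixed-point search [17], and encodes average distances in amplitudes by controlled rotations and an interference test. It reads them out by parallel amplitude estimation and minimizes them with a search that tolerates oracle errors [18]. The analysis takes every cluster to have size $\Theta(N/k)$.

We keep the cluster assignment and replace the whole centre update.

## III. QUANTUM k-MEDOIDS ALGORITHM

### A. Algorithm

The QRAM performs $|i\rangle|l\rangle|0\rangle\mapsto|i\rangle|l\rangle|x_{il}\rangle$, or its inverse, in time $O(\log(NM))$. All other data are held in ordinary classical memory and written into circuits as constants.

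We need two lemmas. The first is the only quantum subroutine of the centre update.

**Lemma 1** (Drawing an element). *Let $A\subseteq[N]$ be given by a membership circuit, and let $1\le s\le N$. There is a procedure $\mathrm{Draw}(A,s)$, using $O(\sqrt{N/s})$ calls to the circuit and $\widetilde O(\sqrt{N/s})$ other gates, that returns either an element of $A$ or nothing. All elements of $A$ are returned with the same probability, which is at least*

$$\frac1{4\max\{s,|A|\}}.$$

*Proof.* See Appendix A. ∎

**Lemma 2** (Compression by sorting). *Given a nonempty $S\subseteq[N]$ and an integer $r\ge1$, one can compute in classical time $\widetilde O(|S|M)$ at most $r$ points $\mathbf y_a\in[-B,B]^M$, with positive integer weights $w_a$ summing to $|S|$, such that*

$$g(\mathbf x)=\frac1{|S|}\sum_aw_a\,d(\mathbf x,\mathbf y_a)\tag{2}$$

*satisfies $|g(\mathbf x)-f_S(\mathbf x)|\le q/r$ for every $\mathbf x\in\mathbb R^M$.*

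*Proof.* See Appendix B. ∎

We also use Hoeffding's inequality for sampling without replacement [19, Theorem 1 and Sec. 6]. If $S$ is a uniformly random $m$-element subset of a finite set $\mathcal C$ and $v:\mathcal C\to[0,q]$, then the averages of $v$ over $S$ and over $\mathcal C$ differ by more than $\gamma q$ with probability at most $2e^{-2m\gamma^2}$.

Set

$$r=\lceil 2q/\epsilon\rceil,\qquad L=\lceil\ln(3kN/\delta)\rceil,\qquad s=\min\{N,r^2L\}.$$

---

**Algorithm 1.** Quantum k-medoids algorithm.

**Input:** $X$ in a QRAM, and parameters $k,\epsilon,\delta$.

**Output:** $k$ centres and a state describing their clusters.

**Step 1. Initialization.** Choose $k$ distinct indices, and set $t=0$.

**repeat**

**Step 2. Cluster assignment.** Build the circuit that computes $j^t(i)$.

**Step 3. Centre update.** For each $j\in[k]$, with $\mathcal C=\mathcal C_j^t$:

- **(3.1) Sample.** Start with $S=\emptyset$. Run $\mathrm{Draw}(\mathcal C,s)$ a total of $4sL$ times, inserting each returned element into the set $S$ as long as $|S|<s$.
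- **(3.2) Sort.** Compute $g$ from $S$ and $r$ by Lemma 2. If $S$ is empty, take $g=0$.
- **(3.3) Descend.** Start with $c=c_j^t$. Repeat $8L$ times: run $\mathrm{Draw}(A_c,1)$ on $A_c=\{i\in\mathcal C:g(\mathbf x_i)<g(\mathbf x_c)\}$, and replace $c$ by the returned element, if any. Then set $c_j^{t+1}=c$.

Increase $t$ by one.

**until** the chosen stopping condition holds.

**return** the centres and the state $|\phi^t\rangle$ of Eq. (3).

---

We now check Steps 2 and 3.

**Step 2. Cluster assignment.** The label $j^t(i)$ is obtained by reading $k+1$ rows of $X$, computing $k$ distances and comparing them. Running this computation reversibly, copying the answer and uncomputing gives an exact circuit $|i\rangle|0\rangle\mapsto|i\rangle|j^t(i)\rangle$ of cost $\widetilde O(kM)$. It tests membership in any cluster. Applied to the uniform superposition, it prepares

$$|\phi^t\rangle=\frac1{\sqrt N}\sum_{i=1}^N|i\rangle|j^t(i)\rangle.\tag{3}$$

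**Step 3. Centre update.** Both loops are analyzed by the same observation. Suppose that an integer $D\in\{0,\dots,N\}$ decreases in each round by at least $pD$ in expectation, conditional on the past. After $L/p$ rounds, Markov's inequality gives

$$\Pr[D\neq0]\le\mathbb E D\le N(1-p)^{L/p}\le Ne^{-L}.\tag{4}$$

**(3.1)** Let $m=\min\{s,|\mathcal C|\}$ and $D=m-|S|$. The algorithm does not need to know $m$. If $D>0$, Lemma 1 shows that the next draw enlarges $S$ with probability at least

$$\frac{|\mathcal C|-|S|}{4\max\{s,|\mathcal C|\}}\ge\frac{D}{4s}.$$

For $|\mathcal C|\le s$ this is an equality, and for $|\mathcal C|>s$ it follows from $1-|S|/|\mathcal C|\ge1-|S|/s$. By Eq. (4) with $p=1/(4s)$, we end with $|S|=m$ except with probability $Ne^{-L}$.

Condition on $|S|=m$. The draws are independent and treat all elements of $\mathcal C$ alike, so $S$ is a uniformly random $m$-element subset of $\mathcal C$. We claim that

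$$|f_S(\mathbf x_i)-f_{\mathcal C}(\mathbf x_i)|\le q/r\quad\text{for all }i\in\mathcal C,\tag{5}$$

except with probability $Ne^{-L}$. If $|\mathcal C|\le s$, then $S=\mathcal C$ and there is no error. Otherwise $s<N$, so $m=s=r^2L$. Hoeffding's inequality for $v(u)=d(\mathbf x_i,\mathbf x_u)$, with a union bound over $i$, then bounds the failure probability by $2Ne^{-2L}\le Ne^{-L}$.

**(3.2)** Eq. (5) and Lemma 2 give $|g(\mathbf x_i)-f_{\mathcal C}(\mathbf x_i)|\le2q/r\le\epsilon$ for all $i\in\mathcal C$. This is Eq. (1) with $g_j=g$.

**(3.3)** Let $D=|A_c|$, and list $A_c$ in nondecreasing order of $g$. If $D>0$, each element is returned with probability at least $1/(4D)$. Moving to the $a$th element leaves at most $a-1$ better ones. Hence the expected decrease of $D$ is at least

$$\frac1{4D}\sum_{a=1}^{D}(D-a+1)\ge\frac D8.$$

By Eq. (4) with $p=1/8$, we end with $D=0$ except with probability $Ne^{-L}$. In that case $c$ minimizes $g$ over $\mathcal C$.

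There are three failure events for each cluster, so the total failure probability is at most $3kNe^{-L}\le\delta$. If none occurs and $i^*$ is a medoid of $\mathcal C$, then

$$f_{\mathcal C}(\mathbf x_c)\le g(\mathbf x_c)+\epsilon\le g(\mathbf x_{i^*})+\epsilon\le f_{\mathcal C}(\mathbf x_{i^*})+2\epsilon.$$

Step 2, applied to the new centres, supplies the output state. This proves the correctness part of Theorem 1.

### B. Complexity analysis

Stage (3.1) makes $4sL$ draws. Each uses $O(\sqrt{N/s})$ membership tests of cost $\widetilde O(kM)$, and $S$ is kept in a classical search tree. Stage (3.2) processes at most $s$ points.

Stage (3.3) makes $8L$ draws, each with $O(\sqrt N)$ membership tests for $A_c$. Such a test computes one label and evaluates the sum in Eq. (2), which has at most $r$ terms. The factor $1/|S|$ cancels from the comparison, so the test is exact and costs $\widetilde O((k+r)M)$. TABLE II collects these costs.

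TABLE II. Worst-case time in one iteration.

| part | number of executions | time per execution |
|---|---|---|
| Step 2 and output state | $O(1)$ | $\widetilde O(kM)$ |
| stage (3.1) | $k$ | $\widetilde O(kM\sqrt{Ns})$ |
| stage (3.2) | $k$ | $\widetilde O(sM)$ |
| stage (3.3) | $k$ | $\widetilde O((k+r)M\sqrt N)$ |

Since $s\le\sqrt{Ns}\le r\sqrt{NL}$ and $k+r\le2kr$, each entry of the last column is $\widetilde O(kMr\sqrt N)$. Also $r\le3q/\epsilon=6MB/\epsilon$, because $\epsilon\le q$. The total time is therefore

$$\widetilde O(k^2Mr\sqrt N)=\widetilde O\!\left(\frac{k^2M^2N^{1/2}B}{\epsilon}\right),$$

which completes the proof of Theorem 1. ∎

Note that stage (3.3) uses only comparisons. If $B$ is not supplied, the same descent on the $NM$ values $-|x_{il}|$ finds it with high probability in time $\widetilde O(\sqrt{NM})$, which is within the bound. For a run of $\tau$ iterations, replace $\delta$ by $\delta/\tau$.

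## IV. CONCLUSION

We have proved the quantum k-medoids theorem of Li et al. using only Grover iterations on exactly computed predicates, sampling and sorting. The proof also removes the assumption of balanced clusters and saves a factor $k^{1/2}$.

Two observations make amplitude estimation unnecessary. First, the sample has about $r^2$ points but is drawn only once, with about $r\sqrt N$ membership tests. Second, sorting reduces it to $r$ points, so each evaluation inside the search is linear in $1/\epsilon$.

The second observation is specific to distances that are sums over coordinates. Ref. [3] remarks, outside its theorem, that its method extends to other distances such as the Chebyshev distance. We make no such claim for ours.

## Appendix A: Proof of Lemma 1

Pad the search space with unmarked indices to a power of two $N'$ with $2N\le N'<4N$, and put $T=\lceil\sqrt{N'/s}\,\rceil$. Choose $h$ uniformly from $\{0,\dots,T-1\}$, apply $h$ Grover iterations to the uniform state, and measure. Return the outcome if it belongs to $A$. This uses at most $T=O(\sqrt{N/s})$ membership tests.

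Assume $A\neq\emptyset$, and define $\theta\in(0,\pi/4]$ by $\sin^2\theta=|A|/N'$. Grover's rotation formula [15, 20] says that after $h$ iterations each element of $A$ has amplitude $\sin((2h+1)\theta)/\sqrt{|A|}$. Thus each is returned with probability $P/|A|$, where

$$P=\frac1T\sum_{h=0}^{T-1}\sin^2((2h+1)\theta)=\frac12-\frac{\sin4T\theta}{4T\sin2\theta}.\tag{A1}$$

The second equality [15] follows by telescoping $2\sin2\theta\cos((4h+2)\theta)=\sin((4h+4)\theta)-\sin4h\theta$. We now use $\sin x\ge2x/\pi$ on $[0,\pi/2]$ in two cases.

If $T\theta>\pi/4$, then $4T\sin2\theta\ge16T\theta/\pi>4$, so $P\ge1/4$.

If $T\theta\le\pi/4$, every angle $(2h+1)\theta$ is at most $\pi/2$. The numbers $2h+1$ have mean $T$, so their mean square is at least $T^2$. Hence

$$P\ge\frac4{\pi^2}T^2\theta^2\ge\frac{T^2|A|}{4N'}\ge\frac{|A|}{4s}.$$

In both cases $P/|A|\ge1/(4\max\{s,|A|\})$. ∎

## Appendix B: Proof of Lemma 2

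Let $n=|S|$. Write the points of $S$ as the rows of an $n\times M$ matrix and sort each column separately. Call the new rows $\mathbf z_1,\dots,\mathbf z_n$. Each column keeps its entries, so

$$f_S(\mathbf x)=\frac1n\sum_{l=1}^M\sum_{u=1}^n|x_l-z_{ul}|=\frac1n\sum_{u=1}^nd(\mathbf x,\mathbf z_u).\tag{B1}$$

Cut the rows into consecutive blocks of $b=\lceil n/r\rceil$ rows, the last possibly shorter. There are at most $r$ blocks. Let $\mathbf y_a$ and $\mathbf y_a'$ be the first and last rows of block $a$, and let $w_a$ be its size. Since every column is nondecreasing,

$$\sum_ad(\mathbf y_a,\mathbf y_a')\le d(\mathbf z_1,\mathbf z_n)\le q.$$

Replacing each row by the first row of its block turns Eq. (B1) into $g(\mathbf x)$. In block $a$, at most $b-1<n/r$ rows move, each by at most $d(\mathbf y_a,\mathbf y_a')$. The triangle inequality gives

$$|g(\mathbf x)-f_S(\mathbf x)|\le\frac{b-1}{n}\sum_ad(\mathbf y_a,\mathbf y_a')\le\frac qr.$$

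Reading and sorting the $M$ columns takes time $\widetilde O(nM)$. ∎

---

[1] L. Kaufman and P. J. Rousseeuw, in *Statistical Data Analysis Based on the L1-Norm and Related Methods* (1987).

[2] E. Aïmeur, G. Brassard, and S. Gambs, Machine Learning **90**, 261 (2013).

[3] Y.-M. Li, H.-L. Liu, S.-J. Pan, S.-J. Qin, F. Gao, D.-X. Sun, and Q.-Y. Wen, Phys. Rev. A **107**, 022421 (2023).

[4] V. Giovannetti, S. Lloyd, and L. Maccone, Phys. Rev. Lett. **100**, 160501 (2008).

[5] G. Brassard, F. Dupuis, S. Gambs, and A. Tapp, arXiv:1106.4267 (2011).

[6] G. Brassard, P. Høyer, M. Mosca, and A. Tapp, Contemp. Math. **305**, 53 (2002).

[7] C. Dürr and P. Høyer, arXiv:quant-ph/9607014 (1996).

[8] A. W. Harrow, arXiv:2004.00026 (2020).

[9] P. Indyk, in *Proceedings of the 31st ACM Symposium on Theory of Computing* (1999), p. 428.

[10] D. Eppstein and J. Wang, J. Graph Algorithms Appl. **8**, 39 (2004).

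[11] A. Carmel and R. Krauthgamer, arXiv:2509.22189 (2025).

[12] J. I. Munro and M. S. Paterson, Theor. Comput. Sci. **12**, 315 (1980).

[13] S. Har-Peled and A. Kushal, Discrete Comput. Geom. **37**, 3 (2007).

[14] Y. Hamoudi, P. Rebentrost, A. Rosmanis, and M. Santha, arXiv:1907.05378 (2019); Y. Hamoudi, arXiv:2207.11014 (2022).

[15] M. Boyer, G. Brassard, P. Høyer, and A. Tapp, Fortschr. Phys. **46**, 493 (1998).

[16] A. Cornelissen, J. F. Doriguello, A. Luongo, and E. Tang, arXiv:2308.09701.

[17] T. J. Yoder, G. H. Low, and I. L. Chuang, Phys. Rev. Lett. **113**, 210501 (2014).

[18] N. Wiebe, A. Kapoor, and K. M. Svore, Quantum Inf. Comput. **15**, 316 (2015).

[19] W. Hoeffding, J. Am. Stat. Assoc. **58**, 13 (1963).

[20] L. K. Grover, Phys. Rev. Lett. **79**, 325 (1997).
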